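# Scalable exploration among irrelevant features in heterogeneous environments

Claude

*Autonomous unpublished manuscript*

**Keywords:** Model-based reinforcement learning; Online feature selection; Exploration; Transfer learning

## Abstract

An agent that carries a transition model between environments must find, among $d$ features, the $k$ that determine the effects of its actions. Sparse logistic regression can predict well from given data, but for worst-case features the cost of collecting those data is polynomial in $d$. We show that this cost becomes polylogarithmic once the irrelevant features contain some noise. The noise is drawn once and never refreshed. The relevant features need no noise, the tasks may be selected adversarially, and no policy is assumed to produce well-conditioned data.

For sparse logistic models with bounded weights, we give a polynomial-time agent with regret $\tilde O(k^{3/2}\sqrt T/\sigma)$ over $T$ episodes, where $\sigma$ is the noise level. A lower bound for all agents matches this rate up to logarithmic factors. For arbitrary transition tables with $k$ binary parents, regret polylogarithmic in $d$ is attainable in time $d^{O(k)}$. Attaining it in polynomial time, even for logistic models with logarithmically large weights, would give a fixed-parameter algorithm for learning juntas.

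## 1. Introduction

An autonomous agent usually senses far more than it needs. The outcome of a movement may depend on the floor and the slope, while the sensors also report hundreds of colors, textures and distances. A model of the few features that matter can be reused in places the agent has never visited. Learning it requires choosing features and choosing where to go, and each choice depends on the other.

### 1.1. Feature selection in model-based reinforcement learning

Structure learning methods for factored Markov decision processes (MDPs) come with exploration guarantees, but they enumerate parent sets [2,3]. With $d$ features and $k$ parents, their running times and sample bounds grow as $d^{\Theta(k)}$.

Nguyen, Silander, Li and Leong [1] proposed a scalable alternative. Their agent predicts the *effect* of each action with a sparse multinomial logistic model, called a *view*, and transfers views between tasks with different state spaces. In their simulations, attaching 200 random bits to each state barely reduced the reward. Their agent explores $\epsilon$-greedily, however, and their convergence argument assumes independent data. This leaves open whether one agent can run in polynomial time, explore with a guarantee, and pay almost nothing for irrelevant features.

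### 1.2. The cost of exploring irrelevant features

For worst-case features the answer is no. Take a binary tree with $d$ leaves, give each leaf its own indicator feature, and let one unknown indicator raise the chance of a reward. This is a $d$-armed bandit, with regret $\Omega(\min\{T,\sqrt{dT}\})$ [4]. Existing positive results avoid it through assumptions such as well-conditioned data [5,6] or a transition matrix of low rank [7].

Random bits attached to states provide neither property. Revisiting a state shows the same bits again. A task or a policy can select states on which two random features always agree. A relevant feature may vanish everywhere except at one remote state.

What survives is a weaker property. Selecting a state uses only a logarithmic number of bits, so selection can make only a few noisy features degenerate at once. Our agent identifies these features and explores them deliberately. It estimates the weights of the others from data it already has.

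### 1.3. A new exploration framework

We prove four results.

- **A scalable agent (Theorem 1).** For logistic views with bounded weights, a polynomial-time agent has regret $\tilde O(k^{3/2}\sqrt T/\sigma)$ on any sequence of tasks. The numbers of features and states enter only through logarithms.
- **Optimality (Theorem 2).** No agent improves the dependence on $k$, $T$ and $\sigma$ by more than logarithmic factors.
- **General transition tables (Theorem 3).** Without the logistic assumption, parent-set enumeration has regret polylogarithmic in $d$.
- **The price of generality (Theorem 4).** Combining that generality with the running time of Theorem 1 would solve the junta learning problem.

Sections 2 and 3 give the model and the agent. Section 4 develops the view learner, and Section 5 studies its limits. We then discuss related work and the remaining assumptions. Proofs are in the appendices.

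## 2. Background

There are $S$ states, $A$ actions and $K\ge2$ effects. Each state has a feature vector $x(s)\in[-1,1]^d$, and these vectors form the *feature table*. Taking action $a$ in state $s$ produces an observed effect $e\sim P(\cdot\mid s,a)$. The effect model $P$ is unknown and common to all tasks.

In episode $t=1,\dots,T$, where $T\ge2$, the agent receives a *task*. This consists of a set of states with their feature vectors, a start state, a next-state function $\mathrm{next}_t(s,a,e)$, and rewards $r_t(s,a,e)\in[0,1]$. The agent acts for $H$ steps. Tasks may repeat, overlap or share no states. This is an episodic form of the situation calculus MDP of [1], in which we also let the next state depend on the action.

The *regret* is $\sum_t(V_t^*-V_t^{\pi_t})$, where $V_t^*$ is the optimal value of task $t$ and $\pi_t$ is the agent's policy. Our lower bounds also cover agents that learn within an episode.

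Let $\mu$ be the softmax map. We call $P$ a *$(k,B)$-logistic model* if
$$P(\cdot\mid s,a)=\mu(W_ax(s)),$$
where each view $W_a\in\mathbb R^{K\times d}$ has at most $k$ nonzero columns, and their Euclidean norms sum to at most $B\ge1$. Subtracting the mean of a column changes no probability, so we take all columns to be centered. Let $\mathcal W$ be the convex set of matrices with centered columns that satisfy this norm bound.

Fix $\delta\in(0,1)$ and put
$$\Lambda=\log(2dSAKT/\delta),\qquad L=\lceil\log_2T\rceil .$$
"With high probability" means with probability at least $1-e^{-2\Lambda}$. The letter $c$ denotes absolute constants. The letters $C,C_0,C_1,\dots$ denote quantities polynomial in $K$ and $e^B$.

## 3. An exploration framework for noisy features

### 3.1. Noisy feature tables

**Definition.** Let $0<\sigma,p\le1$. A random feature table is *$(k,\sigma,p)$-noisy* if there is a fixed set $J_0$ of at most $k$ features such that, for every $j\notin J_0$ and every state $s$, almost surely
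$$\inf_{y\in\mathbb R}\ \Pr\big(|x_j(s)-y|\ge\sigma\ \big|\ \text{all other entries}\big)\ge p .$$

No randomness is required of the features in $J_0$, and the agent does not know this set. Independent fair signs satisfy the condition with $\sigma=1$ and $p=1/2$. Any table of signs satisfies it with $\sigma=1$ after its entries are flipped independently with probability $p\le1/2$. The noise may also be dependent across states and features.

The table is drawn first. The effect model and the whole task sequence may then be chosen with knowledge of the table, before the interaction begins.

### 3.2. From learners to an agent

We use learners of the "knows what it knows" type [8]. A learner of accuracy $\varepsilon$ serves one action. At any time it either *knows* a given state and offers an estimate of its effect distribution, or does not know it. It receives samples only at states it does not know.

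A learner is *correct* if all its estimates are within $\varepsilon$ of the truth in $\ell_1$. Its *load* is the number of samples it receives.

**Algorithm 1. The agent.** For each action and each level $\ell=1,\dots,L$, start a learner of accuracy $2^{-\ell}$. In each episode:

1. For each pair $(s,a)$ of the task, let $\ell(s,a)$ be the first level that does not know $s$, or $L+1$ if there is none.
2. Let $\hat P(\cdot\mid s,a)$ be the estimate of level $\ell(s,a)-1$, or the uniform distribution if $\ell(s,a)=1$. Put $b(s,a)=4\cdot2^{-\ell(s,a)}$.
3. With $V_{H+1}=0$ and $V_h(s)=\max_aQ_h(s,a)$, compute
$$Q_h(s,a)=\min\Big\{H,\ Hb(s,a)+\sum_e\hat P(e\mid s,a)\big[r_t(s,a,e)+V_{h+1}(\mathrm{next}_t(s,a,e))\big]\Big\}.$$
4. Choose one of the $H$ steps uniformly at random. Follow the greedy policy and record only the triple $(s,a,e)$ at that step.
5. If $\ell(s,a)\le L$, give $(s,e)$ to the learner for $a$ at that level.

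**Lemma 1.** *With high probability the following holds. If every learner is correct, and each learner of accuracy $\varepsilon$ has load at most $R/\varepsilon^2$, then the regret is at most $cH^2\sqrt{(AR+\Lambda)T}$.*

The proof is in Appendix A.

A learner may *seal* an effect, that is, store it without reading it. The agent keeps nothing else from an episode, and the tasks are fixed in advance. The recorded data therefore have the same law if each effect is drawn only when it is first read. In particular, when a batch of sealed effects is opened, they are conditionally independent with laws $P(\cdot\mid s,a)$, although their states were chosen adaptively. This use of levels and withheld observations follows Auer [9].

## 4. A view learning algorithm

Fix an action, and write $W$ for its view and $W_j$ for column $j$. A *batch* is a list of $n\le T$ states, with feature vectors $x_1,\dots,x_n$ and sealed effects $e_1,\dots,e_n$.

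### 4.1. Choosing the features that need attention

Fix $\eta\in(0,1]$ and scales $D\in(0,1]^d$. A *contrast* for feature $i$ is a vector $\alpha\in\mathbb R^n$ such that
$$\|\alpha\|_\infty\le\frac1\eta,\qquad \frac1n\sum_t\alpha_tx_{ti}=D_i,\qquad \Big|\frac1n\sum_t\alpha_tx_{tj}\Big|\le\frac{D_j}{4k}\quad(j\ne i).\tag{1}$$
It weights the samples so as to isolate feature $i$. Finding one is a linear program. The next procedure combines the contrasts of Juditsky and Nemirovski [10] with the rescaling rule of Kelner et al. [11].

**Algorithm 2. Attend$(\eta)$.**

1. Set all $D_i=1$, and put $\tau=2^{-L}$.
2. While some feature $i$ with $D_i>\tau$ has no contrast, halve $D_i$.
3. Return the *attended set* $F=\{i:D_i<1\}$, the scales, and a contrast $\alpha^i$ for each $i$ with $D_i>\tau$.

There are at most $dL$ halvings, and no effect is read. The central fact is that $F$ is small for every sufficiently varied batch, however its states were selected.

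**Lemma 2 (Few features need attention).** *Let the table be $(k,\sigma,p)$-noisy with $p\sigma\ge1/T$. Let $\eta$ be the power of two in $(p\sigma/64,\,p\sigma/32]$. For a sufficiently large $c$, put*
$$q=\lceil16\Lambda/p\rceil,\qquad f_0=k+64kq,\qquad m=\lceil c(f_0+k^2/\eta^2)\Lambda/p\rceil .$$
*With high probability over the table, Attend$(\eta)$ returns $|F|<f_0$ on every batch in which no state makes up more than a fraction $1/(2m)$.*

The proof is in Appendix B.

### 4.2. Estimating the remaining weights

**Lemma 3.** *For any batch and any output of Attend$(\eta)$, one can open the effects and compute, in polynomial time, centered columns $\hat W_j$ for $j\notin F$ such that with high probability*
$$\sum_{j\notin F}\|\hat W_j-W_j\|\le C_2\,\frac k\eta\sqrt{\frac\Lambda n}.$$

The estimator starts from a group-lasso constrained fit, applies a one-step correction as in [12], and then uses the contrasts. It is specified and analyzed in Appendix C.

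### 4.3. The learner and its regret

**Algorithm 3. View learner of accuracy $\varepsilon$.**

*Stage 1.*

1. Send the samples of each state alternately to the sealed batch and to a tally for that state, starting with the batch.
2. A state is known once its tally holds $n_0=\lceil C_0\Lambda/\varepsilon^2\rceil$ effects. Its estimate is their empirical distribution.
3. Whenever the batch grows, run Attend$(\eta)$ for $\eta=1,\frac12,\dots,2^{-L-6}$. End the stage as soon as one run satisfies
$$n\ge C_1\Lambda^2f\,(f+k^2/\eta^2)/\varepsilon^2,\qquad\text{where } f=|F|+1.\tag{2}$$
4. Apply Lemma 3 to that run.

*Stage 2.* Let $\phi(s)$ be the restriction of $x(s)$ to $F$, and let $o(s)=\sum_{j\notin F}\hat W_jx_j(s)$. Use only the samples received in this stage.

5. Maintain $G=I+\sum_t\phi(s_t)\phi(s_t)^\top$.
6. Let $\hat U$ minimize the total log-loss of $\mu(U\phi(s)+o(s))$, to within an additive error of 1. Here $U$ ranges over the restrictions of matrices in $\mathcal W$ to $F$.
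7. With $\gamma=C_3\sqrt{f\Lambda}$, a state is known if $\gamma\|\phi(s)\|_{G^{-1}}\le\varepsilon$. Its estimate is $\mu(\hat U\phi(s)+o(s))$.

The learner needs $k$, $B$, $T$ and $\Lambda$. It does not need $\sigma$, $p$ or $J_0$.

**Theorem 1 (Regret bound).** *Let the table be $(k,\sigma,p)$-noisy and let $P$ be $(k,B)$-logistic. For any sequence of tasks, with probability at least $1-\delta$, Algorithm 1 with the learners of Algorithm 3 has regret at most*
$$C\,H^2\Lambda^2\,\frac{k^{3/2}}{\sigma p^{3/2}}\sqrt{AT}.$$
*For fixed $B$, its running time is polynomial in $d,T,H,A,K$ and the size of the largest task.*

The proof is in Appendix D. The learners are correct with high probability for every table. Noise is used only to bound their loads.

The exponent $3/2$ arises as follows, ignoring logarithms and $p$. The weights outside $F$ have total error $k/(\sigma\sqrt n)$. Extrapolating in the roughly $k$ attended dimensions amplifies this error by $\sqrt k$. Accuracy $\varepsilon$ therefore takes $k^3/(\sigma\varepsilon)^2$ samples.

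## 5. Limits and extensions

### 5.1. The rate is optimal

The amplification just described cannot be avoided by a better estimator or by more computation.

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $k\ge1/c$, $0<\sigma\le1/2$, $T\ge k^3/\sigma^2$ and $\log d\ge c^{-1}\log^2(k/\sigma)$. There are*

- *a task with $A=K=2$, $S=O(k^3/\sigma^2)$ and $H=O(\log(k/\sigma))$,*
- *a $(k,\sigma,1/2)$-noisy table, and*
- *a distribution over $(2k,1)$-logistic models,*

*such that every agent, in $T$ repetitions of the task, has expected regret at least*
$$\frac{c\,k^{3/2}\sqrt T}{\sigma\log(k/\sigma)}.$$

Theorem 1 applies to these instances with $2k$ in place of $k$, so the two bounds match up to logarithmic factors. The proof is in Appendix E.

### 5.2. Arbitrary transition tables

Now let the effect distribution be any function of $k$ binary features. This includes deterministic effects and arbitrary local structures of a dynamic Bayesian network.

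**Theorem 3 (General structure learning).** *Let the table be $(k,1,p)$-noisy with entries $\pm1$, and let $2k\le d$. Suppose that for each action, $P(\cdot\mid s,a)$ is a function of at most $k$ features of $s$. There is an agent that, for any sequence of tasks and with probability at least $1-\delta$, has regret at most*
$$C_{k,p,K}\,H^2\Lambda^{k+1/2}\sqrt{AT},$$
*where $C_{k,p,K}$ depends only on $k,p,K$. Its running time is $d^{O(k)}$ times a polynomial in the other parameters.*

The learner is essentially the rule used in SLF-Rmax [2]. The new part, proved in Appendix F, is that the factor $d^{2k}$ in its load becomes polylogarithmic.

### 5.3. The price of generality

Theorem 1 depends exponentially on $B$, and Theorem 3 enumerates parent sets. There is a barrier to removing both drawbacks. A *$k$-junta* is a Boolean function of $d$ bits that depends on at most $k$ of them. The best known algorithms for learning juntas from uniform examples take time $d^{\Omega(k)}$ [13,14].

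**Theorem 4 (Computational barrier).** *Let $\Psi$ be computable. Suppose that, for $A=K=2$, some agent runs in time $\Psi(k)\,\mathrm{poly}(d,S,T,H,B)$ and has expected regret at most*
$$\Psi(k)\,\big(BH\log(dST)\big)^{\Psi(k)}\sqrt T$$
*on every $(k,B)$-logistic model, whenever all but $k$ features are fair signs independent of everything else. Then $k$-juntas can be learned from uniform examples in time $\Psi'(k)\,d^{O(1)}$, for a computable $\Psi'$.*

For binary tables, Theorem 3 attains this regret when time $d^{O(k)}$ is allowed. The proof of Theorem 4, in Appendix G, uses only binary tables, so the barrier is computational.

## 6. Related work

### 6.1. Learning transition models

The guarantees of Strehl et al. [2], Diuk et al. [3], and Rosenberg and Mansour [15] are polynomial in the number of candidate parent sets. Chakraborty and Stone [16] remove the need to know the in-degree, but assume ergodicity. Regret bounds for multinomial logistic MDPs, from Hwang and Oh [17] to Boudart et al. [18], grow polynomially with the full dimension $d$.

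### 6.2. Exploration with sparse models

Hao et al. [5] obtain regret of order $T^{2/3}$, logarithmic in $d$, from a given exploratory policy. Kim et al. [6] dispense with that policy but retain a covariance condition.

Golowich et al. [7] need no such condition in sparse linear MDPs. There the transition matrix has rank at most $k$, whereas here its rank can equal the number of states. Efroni et al. [19] treat irrelevant variables that evolve independently of the actions. Ours are functions of the state that the agent controls.

Smoothed analyses of contextual bandits [20,21] draw new noise in each round, which makes greedy play sufficient. For fixed arms, Hao et al. [22] show that a well-conditioned exploration distribution alone cannot give dimension-free regret below order $T^{2/3}$. Golowich et al. [23] separate exploration from prediction cryptographically in block MDPs. Theorem 4 is in the same spirit, for logistic models on explicitly listed states.

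### 6.3. Sparse regression

The closest technical work is [10,11]. Kelner et al. [11] analyze rescaling for independent Gaussian samples with a structured covariance. Lemma 2 instead holds simultaneously for all varied batches selected from one table, which is what exploration requires.

Stage 2 is a logistic version of online regression with abstention [24]. The nearly orthogonal vectors in our lower bound come from work on misspecified models [25]. Here the model is exact, and noisy features supply the cancellation.

## 7. Discussion

The tasks share one effect model, so the theorems cover the transfer of views across state spaces, layouts and rewards. If the dynamics change between tasks, the agent can be restarted. We do not analyze selection from a library of different dynamics.

The task sequence may depend on the table, but Theorem 1 does not allow it to react to sealed effects. Planning is over explicitly listed states, and the linear programs cost more than the gradient updates of [1].

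We have not optimized the dependence on $H$, $K$, $B$ or $p$. The lower bound uses noisy features with adversarial means, so a smaller power of $k$ may be possible for fair signs.

## 8. Conclusions

Noise in the irrelevant features makes guaranteed exploration compatible with scalable feature selection. For logistic views with bounded weights, the optimal rate $k^{3/2}\sqrt T/\sigma$ is attained, up to logarithmic factors, in polynomial time. For general transition tables the statistical saving remains, while the computational saving would require a new algorithm for juntas.

## Appendix A. Proof of Lemma 1

If the learners are correct, then $\|\hat P-P\|_1\le b$ at every pair $(s,a)$. The expectations under $\hat P$ and $P$ of a function with values in $[0,2H]$ thus differ by at most $Hb$.

Backward induction gives $V_h\ge V_h^*$. For the greedy action $a$, it also gives
$$V_h(s)-V_h^\pi(s)\le2Hb(s,a)+\mathbb E\big[V_{h+1}(s')-V_{h+1}^\pi(s')\big].$$
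Let $b_t\in[0,2]$ be the bonus at the recorded step of episode $t$. That step is uniform, so the regret of the episode is at most $2H^2\,\mathbb E[b_t\mid\text{past}]$.

Level $\ell$ receives at most $\min\{T,AR4^\ell\}$ samples. Therefore
$$\sum_tb_t\le2+4\sum_{\ell=1}^L\min\{T2^{-\ell},AR2^\ell\}\le2+16\sqrt{ART}.$$
By Azuma's inequality, with high probability the sum of the conditional expectations exceeds $\sum_tb_t$ by at most $2\sqrt{T\Lambda}$. ∎

## Appendix B. Proof of Lemma 2

We may assume $f_0\le d$. For a batch, write $\|v\|_*=\frac1n\sum_t|\langle v,x_t\rangle|$. Suppose that $|F|$ reaches $f_0$ on a batch as in the lemma, and stop the procedure at that moment. We derive a pattern in the table and show that it is unlikely to exist.

**Step 1: witnesses.** A contrast for $i$ exists exactly when $D_i$ times the $i$th unit vector lies in the compact convex set
$$\Big\{\frac1n\sum_t\alpha_tx_t+\beta:\ \|\alpha\|_\infty\le\frac1\eta,\ \ \beta_i=0,\ \ |\beta_j|\le\frac{D_j}{4k}\Big\}.$$
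For $i\in F$, let $D'$ be the scales just before its latest halving. By separation there is a vector $v^i$ with
$$D_i'v_i^i>\frac{\|v^i\|_*}\eta+\frac1{4k}\sum_{j\ne i}D_j'|v_j^i| .$$
The current scales satisfy $D_i'=2D_i$ and $D_j'\ge D_j$. After normalizing $v^i$,
$$D_iv_i^i=1,\qquad\|v^i\|_*\le2\eta,\qquad\sum_{j\ne i}D_j|v_j^i|\le8k.\tag{B.1}$$

**Step 2: a well-conditioned subfamily.** Let $f'=|F\setminus J_0|\ge64kq$. Consider the matrix $(D_j|v_j^i|)$ indexed by $i,j\in F\setminus J_0$. Its off-diagonal entries sum to at most $8kf'$.

For a random principal submatrix of size $2q$, the expected off-diagonal sum is at most $8kf'(2q/f')^2\le q/2$. Fix a submatrix that attains this bound. At least $q$ of its columns have off-diagonal sum at most $1/2$. Let $I$ index $q$ of them. For every $y\in\mathbb R^I$,
$$\sum_{i\in I}\Big|\sum_{j\in I}v_j^iy_j\Big|\ \ge\ \sum_{j\in I}\frac{|y_j|}{2D_j}\ \ge\ \frac12\|y\|_1.\tag{B.2}$$

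**Step 3: short descriptions.** We replace each $v^i$, $i\in I$, by a vector $u^i$.

On $F$, round each coordinate toward zero to a multiple of $\eta/f_0$. The diagonal coordinate is an integer and does not change, so (B.2) still holds. The rounding error is at most $\eta$ in $\|\cdot\|_*$. The coordinates have magnitude at most $8k/\tau$, so each has at most $e^{O(\Lambda)}$ possible values.

Outside $F$, the vector has $\ell_1$ norm at most $8k$, and we use Maurey's sampling argument [26]. Write this part as the mean of a random vector that is either zero or $\pm8k$ times a unit vector. Average $(8k/\eta)^2$ independent copies. The inner product of the average with any $x_t$ has variance at most $\eta^2$. Some outcome therefore has error at most $\eta$ in $\|\cdot\|_*$, and we use that outcome.

Now $\|u^i\|_*\le4\eta$. The family $(I,(u^i)_{i\in I})$ satisfies (B.2), has $I\cap J_0=\emptyset$, and belongs to a collection that does not depend on the table. This collection has size
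$$\exp\big(O(q(f_0+k^2/\eta^2)\Lambda)\big).\tag{B.3}$$

Call a state *quiet* for the family if $\sum_{i\in I}|\langle u^i,x(s)\rangle|\le8\eta q$. By Markov's inequality, at least half of the batch is quiet. Hence there are at least $m$ distinct quiet states.

**Step 4: quiet states are rare.** Fix a family in the collection and a state $s$. Condition on the whole table except $y=(x_j(s))_{j\in I}$.

The map $y\mapsto(\langle u^i,x(s)\rangle)_{i\in I}$ is affine, and it is invertible by (B.2). Let $y^0$ be its zero. If $s$ is quiet, then (B.2) gives
$$\|y-y^0\|_1\le16\eta q\le p\sigma q/2 .$$
So at most $pq/2$ coordinates satisfy $|y_j-y_j^0|\ge\sigma$.

Reveal the coordinates one at a time. Each satisfies this inequality with conditional probability at least $p$. By the Chernoff bound, $s$ is quiet with probability at most $e^{-pq/8}$.

This holds conditionally on all other rows, so $m$ given states are all quiet with probability at most $e^{-pqm/8}$. There are at most $S^m\le e^{pqm/16}$ sets of $m$ states. The probability that any family has $m$ quiet states is thus at most $e^{-pqm/16}$ times (B.3). This is below $e^{-2\Lambda}$ when the constant in $m$ is large enough. ∎

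## Appendix C. Proof of Lemma 3

Let $\mathcal Z$ be the set of centered vectors in $\mathbb R^K$ of norm at most $2B+1$. Let $\mathbf 1_e$ be the indicator vector of effect $e$, and let $l(z,e)=-\log\mu_e(z)$.

On $\mathcal Z$, every $\mu_e$ is at least $\kappa=e^{-4B-2}/K$. The Hessian of $l$ in direction $u$ is the variance of $u_e$ under $\mu(z)$. For centered $u$ this lies between $\kappa\|u\|^2$ and $\|u\|^2$. Thus $\mu$ is 1-Lipschitz, and for $z,z+u\in\mathcal Z$,
$$l(z+u,e)\ge l(z,e)+\langle\mu(z)-\mathbf 1_e,u\rangle+\tfrac\kappa2\|u\|^2.\tag{C.1}$$

Condition on everything drawn before the batch is opened. The states, scales and contrasts are then fixed, and the effects are independent (Section 3.2). Put $z_t=Wx_t$ and $\xi_t=\mathbf 1_{e_t}-\mu(z_t)$. Below we apply Hoeffding's inequality to $O(d^2K^2)$ sums, and all the resulting bounds hold together with high probability.

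**Step 1: a preliminary fit.** Let $\tilde W$ minimize $\sum_tl(W'x_t,e_t)$ over $W'\in\mathcal W$, to within 1. Put $\Delta=\tilde W-W$, so that $\sum_j\|\Delta_j\|\le2B$. By (C.1),
$$\frac\kappa2\sum_t\|\Delta x_t\|^2\le1+2B\max_j\Big\|\sum_tx_{tj}\xi_t\Big\|\le C\sqrt{n\Lambda}.\tag{C.2}$$

**Step 2: linearization.** With $\mathbf 1$ the all-ones vector, define
$$\psi(z,e)=z+\frac{\mathbf 1_e-\mathbf 1/K}{\mu_e(z)},\qquad y_t=\psi(\tilde Wx_t,e_t).$$
On $\mathcal Z$, the function $\psi$ and its first two derivatives are bounded by $C$.

If $e\sim\mu(z)$, then $\mathbb E\psi(z,e)=z$. The derivative of $\psi$ in a centered direction $u$ has mean
$$u-\sum_e(\mathbf 1_e-\mathbf 1/K)\big(u_e-\langle\mu(z),u\rangle\big)=0 .$$
Taylor's theorem therefore gives
$$y_t=z_t+\zeta_t+\Xi_t\Delta x_t+\rho_t,\qquad\|\rho_t\|\le C\|\Delta x_t\|^2 .$$
Here $\zeta_t=\psi(z_t,e_t)-z_t$ and $\Xi_t=\partial_z\psi(z_t,e_t)$ are bounded, have mean zero, and are independent over $t$.

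For each contrast $\alpha^i$ it follows that
$$\Big\|\sum_t\alpha_t^i(y_t-z_t)\Big\|\le\Big\|\sum_t\alpha_t^i\zeta_t\Big\|+2B\max_j\Big\|\sum_t\alpha_t^ix_{tj}\Xi_t\Big\|+\frac C\eta\sum_t\|\Delta x_t\|^2 .$$
By Hoeffding's inequality and (C.2), the right side is at most $n\nu$, where $\nu=C\eta^{-1}\sqrt{\Lambda/n}$. We choose this $C$ so that also $\nu\ge B\tau$.

**Step 3: recovery.** Fix an effect $e$ and put $w_j=D_jW_{ej}$. The vector $w$ is $k$-sparse. If $D_i>\tau$, set
$$Y_i=\frac1n\sum_t\alpha_t^iy_{te},\qquad M_{ij}=\frac1{nD_j}\sum_t\alpha_t^ix_{tj}.$$
If $D_i=\tau$, set $Y_i=0$ and let row $i$ of $M$ be the $i$th unit vector.

By (1), $M$ has unit diagonal and off-diagonal entries of magnitude at most $1/(4k)$. By Step 2 and $\nu\ge B\tau$, we have $\|Y-Mw\|_\infty\le\nu$.

Let $\hat w$ have minimum $\ell_1$ norm subject to $\|Y-M\hat w\|_\infty\le\nu$, and put $v=\hat w-w$. Minimality and sparsity give $\|v\|_1\le2k\|v\|_\infty$. From $\|Mv\|_\infty\le2\nu$ we get $\|v\|_\infty\le2\nu+\|v\|_1/(4k)$. Together these give $\|v\|_1\le8k\nu$.

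For $j\notin F$ we have $D_j=1$, and we set $\hat W_{ej}=\hat w_j$. Do this for every effect and center the columns, which cannot increase their errors. The total error is at most $8Kk\nu$. ∎

## Appendix D. Proof of Theorem 1

Fix one learner.

**Stage 1 is correct.** The effects in a tally are independent draws from the distribution at its state. For large $C_0$, Hoeffding's inequality and a union bound over states make all completed tallies $\varepsilon$-accurate with high probability.

**The load of Stage 2.** Each sample multiplies $\det G$ by more than $1+\varepsilon^2/\gamma^2\ge\exp(\varepsilon^2/(2\gamma^2))$. Also $\log\det G\le|F|\log(1+T)\le f\Lambda$. The number $n_2$ of samples in Stage 2 therefore satisfies
$$n_2\le2\gamma^2f\Lambda/\varepsilon^2.\tag{D.1}$$

**Stage 2 is correct.** By Lemma 3 and (2), with high probability the offset $o(s)$ has error at most
$$\varepsilon'=\frac{C_2\,\varepsilon}{\sqrt{C_1f\Lambda}}\le1$$
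at every state. All logits below then lie in $\mathcal Z$.

We use the self-normalized inequality [27, Theorem 1]. If $\phi_t$ is predictable and $\xi_t$ is a scalar martingale difference bounded by 1, then with probability at least $1-\delta'$, at all times,
$$\Big\|\sum_t\xi_t\phi_t\Big\|_{G^{-1}}^2\le\log\det G+2\log(1/\delta').$$
Apply it to each coordinate of $\mathbf 1_{e_t}-P(\cdot\mid s_t,a)$.

Let $\Delta=\hat U-W_F$, where $W_F$ is the restriction of $W$ to $F$. Put $\|\Delta\|_G^2=\operatorname{tr}(\Delta G\Delta^\top)$. Apply (C.1) at the logits $W_F\phi_t+o(s_t)$, and then the Cauchy–Schwarz inequality. This gives
$$\frac\kappa2\sum_t\|\Delta\phi_t\|^2\le1+\|\Delta\|_G\big(C\sqrt{f\Lambda}+\varepsilon'\sqrt{n_2}\big).$$
Since $\|\Delta\|_G^2\le4B^2+\sum_t\|\Delta\phi_t\|^2$, we obtain
$$\|\Delta\|_G\le C_4\big(\sqrt{f\Lambda}+\varepsilon'\sqrt{n_2}\big)\le C_4\gamma\Big(\frac1{C_3}+C_2\sqrt{\frac2{C_1}}\Big),$$
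where the last step uses (D.1).

At a known state, the logit error is at most $\|\Delta\|_G\,\varepsilon/\gamma+\varepsilon'$. The quantities $C_2$ and $C_4$ do not depend on $C_1$ or $C_3$. Taking $C_1$ and $C_3$ large makes the logit error at most $\varepsilon/\sqrt K$. The predicted distribution is then within $\varepsilon$ in $\ell_1$.

**The total load.** If $p\sigma<1/T$, the claimed regret bound exceeds $HT$ and there is nothing to prove. Otherwise take $\eta$, $f_0$ and $m$ from Lemma 2. This $\eta$ is among the values that the learner tries.

No state occurs more than $n_0$ times in the batch. On the event of Lemma 2, Stage 1 therefore ends no later than when
$$n\ge\max\big\{2mn_0,\ C_1\Lambda^2f_0(f_0+k^2/\eta^2)/\varepsilon^2\big\}.$$
Its load is at most $2n$. By (2) and (D.1), the load of Stage 2 is at most $Cn$. Since $f_0=O(k\Lambda/p)$, the total load is at most $R/\varepsilon^2$ with
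$$R=\frac{Ck^3\Lambda^4}{p^3\sigma^2}.$$

Lemma 1 now gives the regret bound. We used at most $3AL+2$ events of high probability, so the total failure probability is at most $\delta$. The computation consists of dynamic programming, polynomially many linear programs, and convex minimization to additive error 1. ∎

## Appendix E. Proof of Theorem 2

**The task.** Take a complete binary tree with $N$ leaves, where $N$ is the power of two in $[k^3/\sigma^2,2k^3/\sigma^2)$. Let $H=\log_2N+1$. The effects are success and failure. At an inner node, the action selects a child regardless of the effect. At a leaf, success earns reward 1. Both actions have the same log-odds of success, $z(s)$.

**The table.** Put $\omega=\sqrt{6k\log N}$. By Hoeffding's inequality and a union bound, there are vectors $u(s)\in\{\pm1\}^k$, one for each leaf, whose pairwise inner products have magnitude at most $\omega$. Set $u(s)=0$ at inner nodes. These $k$ features form $J_0$.

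Let $q=\lceil\log_2(16k)\rceil$. Each leaf $v$ has a group of $n_g=(16k)^2(2N)^q$ further features,
$$x_j(s)=\frac{\langle u(v),u(s)\rangle}{2\omega}\,\mathbf 1[s\ne v]+\sigma g_j(s),$$
where the $g_j(s)$ are independent fair signs. This uses $\exp(O(\log^2(k/\sigma)))$ features. Any remaining features are fair signs. The table is $(k,\sigma,1/2)$-noisy.

**The model.** Choose a leaf $s^*$ uniformly. Choose $j_1,\dots,j_k$ independently and uniformly from its group. Put $\theta=1/(2\sqrt{HT})$ and $\varepsilon=k^2\theta/(2\omega\sigma)$, and let
$$z(s)=\frac\varepsilon k\langle u(s^*),u(s)\rangle-\frac\theta\sigma\sum_{i=1}^kx_{j_i}(s)=\varepsilon\,\mathbf 1[s=s^*]-\theta\sum_{i=1}^kg_{j_i}(s).\tag{E.1}$$

At most $2k$ weights are nonzero. Since $T\ge k^3/\sigma^2$, we have $\varepsilon\le1/4$, and the weights have $\ell_1$ norm at most $\varepsilon+k\theta/\sigma\le1$.

Moreover, $k\theta/\varepsilon=2\sigma\sqrt{6\log N/k}$. This is at most $1/4$ for large $k$, because $\sigma^2\log N\le\log(2k^3)+1$. Hence $|z|\le1/2$ everywhere, and the success probability of $s^*$ exceeds that of every other leaf by at least $\varepsilon/10$.

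**An ideal experiment.** In the last expression of (E.1), replace the vectors $g_{j_i}$ by fresh uniform sign vectors that are not in the table. Condition on these vectors and on the table. The leaf $s^*$ is still uniform.

Let $n_v$ count the episodes that reach leaf $v$. Write $\mathbb E_v$ for expectation when $s^*=v$, and $\mathbb E_\emptyset$ for expectation when the term $\varepsilon\mathbf 1[s=s^*]$ is removed. The relative entropy of the latter experiment with respect to the former is at most $\varepsilon^2\mathbb E_\emptyset n_v/8$. By the inequalities of Pinsker and Jensen,
$$\frac1N\sum_v\mathbb E_vn_v\le\frac TN+\frac T4\sqrt{\frac{\varepsilon^2T}N}\le\frac T8,\tag{E.2}$$
since $\varepsilon^2T\le N/16$ and $N\ge16$.

**The two experiments are close.** Replace the $k$ sign vectors one at a time. For one replacement, fix the table, $s^*$, the agent's coins and the other $k-1$ vectors.

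Let $P_0$ be the law of the transcript when the remaining vector is omitted. If that vector is $g$, the likelihood ratio with respect to $P_0$ has the form $\prod_{t=1}^{HT}(1+X_t)$. For a given transcript, $X_t$ depends on $g$ only through $g(s_t)$. Under $P_0$, the $X_t$ are martingale differences. Their conditional second moments are at most $\theta^2$, since a success probability changes by at most $\theta/4$ and all logits lie in $[-1/2,1/2]$.

Let $E_j(t)$ be the $j$th elementary symmetric polynomial in $X_1,\dots,X_t$. The identity $E_j(t)=E_j(t-1)+X_tE_{j-1}(t-1)$ and induction give
$$\mathbb E_0E_j(t)^2\le\binom tj\theta^{2j}.$$
Thus $E_j=E_j(HT)$ has $L^2(P_0)$ norm at most $2^{-j}$, for every $g$. The likelihood ratio is $\sum_jE_j$, and the terms with $j>q$ have total $L^1(P_0)$ norm at most $2^{-q}$.

The remaining sum is a polynomial of degree at most $q$ in $g$:
$$\sum_{j\le q}E_j=\sum_{|U|\le q}\Phi_U\prod_{s\in U}g(s).$$
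Averaging its square over uniform $g$ gives $\mathbb E_0\sum_U\Phi_U^2\le4$.

Let $\beta_U$ be the average of $\prod_{s\in U}g_j(s)$ over the group of $s^*$. For $U\ne\emptyset$, the corresponding average over uniform $g$ is zero. By Cauchy–Schwarz, the replacement changes the law of the transcript in total variation by at most
$$2^{-q}+\Big(\sum_{0<|U|\le q}\beta_U^2\Big)^{1/2}.$$
Over the random table, $\mathbb E\beta_U^2=1/n_g$, and there are at most $(2N)^q$ such sets. Each replacement therefore costs at most $1/(8k)$ on average.

The joint laws of the table, $s^*$ and the transcript in the two experiments are thus within $1/8$ in total variation. With (E.2), the real agent reaches $s^*$ at most $T/4$ times in expectation. Its expected regret is at least
$$\frac{3T}4\cdot\frac\varepsilon{10}=\frac{3\,k^{3/2}\sqrt T}{160\,\sigma\sqrt{6H\log N}}.$$
∎

## Appendix F. Proof of Theorem 3

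**The learner.** A *cell* is a set of $2k$ literals on distinct features. A state lies in a cell if it satisfies all of its literals. Let $n_0=\lceil cK^2k\Lambda/\varepsilon^2\rceil$. The estimate of a cell is the empirical distribution of the first $n_0$ effects received in it.

The learner knows $s$ when every cell containing $s$ has $n_0$ samples. It then looks for a set $J$ of $k$ features with the following property: among the cells that contain $s$ and involve all of $J$, the estimates are pairwise within $\varepsilon/2$. It outputs any one of those estimates.

**Correctness.** Let $J^*$ be a set of $k$ features containing the parents. In a cell that involves all of $J^*$, the effect distribution is constant. There are at most $(2d)^{2k}$ cells, so with high probability all estimates of such cells have error at most $\varepsilon/4$.

Then $J^*$ passes the test. For any $J$ that passes, some cell containing $s$ involves all of $J\cup J^*$. The output therefore has error at most $3\varepsilon/4$.

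**Reduction to chains.** Each sample $t$ has a cell $\Gamma_t$ that contains $s_t$ and fewer than $n_0$ earlier samples. Give $t$ one of $n_0$ colors, different from the colors of those earlier samples. Within a color,
$$s_t\text{ lies in }\Gamma_t,\qquad s_{t'}\text{ does not lie in }\Gamma_t\text{ for }t'<t .$$
Call such a sequence a *chain*. Its states are distinct, and so are its cells. It remains to bound the length of a chain.

**Chains are short.** Put $q=\lceil4k\Lambda/p^{2k}\rceil$ and $N=(2k+1)(2q+k)$. By the sunflower lemma [28], any family of more than $(2k)!\,N^{2k}$ sets of size $2k$ contains $N$ sets that consist of a common core and pairwise disjoint petals.

Apply this to the cells of a chain longer than that. Each petal shares a feature, with opposite sign, with at most $2k$ other petals. We can therefore keep $2q+k$ petals on disjoint features, and then $2q$ that avoid $J_0$.

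Order these $2q$ members as in the chain. Each of the first $q$ states satisfies the core, because it lies in its own cell. It lies in none of the last $q$ cells, so it violates each of the last $q$ petals.

Now fix $q$ states and $q$ petals on disjoint features outside $J_0$. Conditionally on all other entries, a state satisfies a petal with probability at least $p^{2k}$. All $q^2$ violations thus occur with probability at most $e^{-p^{2k}q^2}\le e^{-4kq\Lambda}$. There are at most $S^q(2d+1)^{2kq}\le e^{3kq\Lambda}$ choices of states and petals.

With high probability, then, every chain has length at most $(2k)!\,N^{2k}$. Each learner has load at most $n_0(2k)!\,N^{2k}\le C_{k,p,K}\Lambda^{2k+1}/\varepsilon^2$, and Lemma 1 completes the proof. ∎

## Appendix G. Proof of Theorem 4

It suffices to find one relevant variable of a nonconstant $k$-junta [13]. One then fixes that variable in both ways by filtering examples, and recurses to depth at most $k$.

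**The simulation.** Use the tree task of Appendix E, with $N$ the power of two in $[2^{k+2}T,2^{k+3}T)$. Give each node an independent labeled example. Its $d+2$ features are the input bits, the label, and the constant 1.

Choose a uniform leaf $s^*$ and replace its label by the label of another independent example. Run the agent for $T$ episodes, reporting success at $s^*$ and failure everywhere else. Stop it if it exceeds its time bound.

Let $\beta_i$ be the probability that the agent ever reaches $s^*$, when the first $i$ input columns are replaced by fresh fair signs before the run.

**A lower bound on $\beta_0$.** Each label has probability at least $2^{-k}$, so the new label at $s^*$ is wrong with probability at least $2^{-k}$. Let $J$ consist of the label and $k$ inputs that include the relevant ones.

Condition on $s^*$ and on the columns in $J$, with the label at $s^*$ wrong. The other input columns remain independent fair signs. No other node agrees with $s^*$ on $J$. Hence, with $M=\log(8HT)$, the log-odds
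$$z(s)=M\Big(\sum_{j\in J}x_j(s^*)x_j(s)-k\Big)$$
equal $M$ at $s^*$ and are at most $-M$ elsewhere. This is a $(k+2,B)$-logistic model with $B=(2k+1)M$. Its transcript is within $1/8$ of the simulated one in total variation.

Take $T=\Psi_1(k)\,d$. Then $B$, $H$ and $\log(dST)$ are polynomial in $k$ and $\log T$. For a sufficiently large computable $\Psi_1$, the assumed regret bound is at most $T/8$.

Every episode that misses $s^*$ costs at least $1/2$. The agent therefore reaches $s^*$ with probability at least $3/4$ in the logistic model, and at least $1/2$ in the simulation. Thus $\beta_0\ge2^{-k-1}$.

**Finding a relevant variable.** When all input columns are replaced, the table is independent of $s^*$. The feedback reveals nothing until $s^*$ is reached, so $\beta_d\le T/N\le2^{-k-2}$. Some $i$ therefore has
$$\beta_{i-1}-\beta_i\ge2^{-k-2}/d .$$
If variable $i$ is irrelevant, replacing its column does not change the distribution, and $\beta_{i-1}=\beta_i$.

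Estimate every $\beta_i$ to within $2^{-k-5}/d$ by repeated simulation. The index with the largest estimated drop has a positive true drop, so it is relevant. The total time is $\Psi'(k)\,d^{O(1)}$. ∎
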